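# A Short Derivation of the MMSE Estimator under the Posterior-Based Stochastic Event-Triggered Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Hu, Chen, Wang and Yu: for a linear Gaussian system under their posterior-based stochastic event-triggered (SET) schedule, the posterior is Gaussian and obeys a Kalman-like recursion. The difficulty is that the schedule and the posterior are defined through each other. Written in terms of the innovation, this circularity is resolved by the fact that a Gaussian density peaks at its mean. No integral is evaluated, no square is completed, and no matrix inversion lemma is used. The same argument shows that the implicitly defined schedule exists and is unique, and it applies directly to the Wasserstein distance. As a by-product, the prediction error covariance is bounded for detectable systems, with no rank condition on the measurement matrix.

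**Index Terms.** State estimation, Kalman filter, stochastic event-triggered schedule, Wasserstein distance.

## I. Introduction

A battery-powered sensor can save energy by sending only some of its measurements to a remote estimator. When the decision depends on the data, silence also carries information, and the minimum mean square error (MMSE) estimator has to use it.

Deterministic triggers such as that of [2] truncate the distribution of the innovation, so the posterior is no longer Gaussian. Han et al. [3] kept it Gaussian by randomizing the threshold. Their SET mechanism has been adapted to shared channels [4] and placed in a common framework with deterministic triggers [5]. In these works the trigger is specified first and the estimator is derived from it.

Hu, Chen, Wang and Yu [1] proposed a trigger that compares the posterior after a transmission with the posterior after silence. The latter depends on the trigger, so the schedule is defined by an equation. Their main result [1, Theorem 1] identifies the MMSE estimator. Its proof, the only one known to me, works with the density of the state. It integrates out the measurement noise, completes two squares, solves a linear system for the mean, and simplifies the covariance with two matrix lemmas.

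The proof below works with the density of the innovation. Splitting the state into a part seen by the trigger and an independent residual is classical in Kalman filtering [9]. Conditioning on the innovation is used in [2], and the closest precedent is [4, Lemma 2 and (20)], where such a splitting is applied to an explicit SET rule centered at zero. The mean under silence was studied as a fixed point by Molin and Hirche [6] in an optimal scheduling problem. The step added here is to find the unknown center of the trigger by equating a mean with a mode. The contributions are the following.

1. Theorem 1 of [1] is proved under its original linear Gaussian assumptions, from Bayes rule and elementary properties of Gaussian vectors. No result on event-triggered filtering is invoked.
2. The same proof gives existence and uniqueness of the schedule. It covers every divergence that adds a finite nonnegative function of the centered laws to the weighted squared distance between the means.
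3. The transmission probability of [1, Theorem 3, part 1] is recovered, and a covariance bound is obtained for detectable systems without the full row rank assumption of [1, Theorem 2].

The upper covariance bound differs from the one in [1], for a reason given in Section IV. The average-rate bounds of [1] are not treated. Theorem and equation numbers for [1], [3] and [4] refer to the arXiv versions.

**Notations:** $\mathcal N(\bar x,P)$ is the Gaussian law with mean $\bar x$ and covariance $P$, and $\phi(\cdot\,;\bar x,P)$ is its density. Other densities are written $p(\cdot)$. Symmetric matrices are compared in the positive semidefinite order, and $\|x\|_X^2\triangleq x^TXx$. Equalities between random variables hold almost surely.

## II. Problem Formulation

### A. Wasserstein Distance

Fix $\Gamma>0$ and let $S=\Gamma^{1/2}$. Let $x,y$ be random vectors with means $\bar x,\bar y$ and finite covariances $P_x,P_y$. The squared Wasserstein distance $\mathcal W_\Gamma^2(x,y)$ is the infimum of $\mathbb E\|x-y\|_\Gamma^2$ over all couplings. The trigger of [1] uses its moment-based substitute

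$$
\mathcal D_\Gamma^2(x,y)=\|\bar x-\bar y\|_\Gamma^2+\mathrm{Tr}\big(P_x\Gamma+P_y\Gamma-2(SP_x\Gamma P_yS)^{1/2}\big).
$$

The only property needed below is that the divergence has the form

$$
d(x,y)=\|\bar x-\bar y\|_\Gamma^2+r(x-\bar x,\;y-\bar y), \tag{1}
$$

where $r$ is a measurable function of the two centered laws with values in $[0,\infty)$.

For $d=\mathcal D_\Gamma^2$, the function $r$ is the trace term. It is nonnegative because it equals $\mathcal W_\Gamma^2$ between $\mathcal N(0,P_x)$ and $\mathcal N(0,P_y)$ [7]. The choice $d=\mathcal W_\Gamma^2$ also has the form (1), as is well known [8, Remark 2.19], because every coupling satisfies

$$
\mathbb E\|x-y\|_\Gamma^2=\|\bar x-\bar y\|_\Gamma^2+\mathbb E\|(x-\bar x)-(y-\bar y)\|_\Gamma^2 .
$$

### B. System Description

The system is

$$
x_k=Ax_{k-1}+w_{k-1},\qquad z_k=Cx_k+v_k, \tag{2}
$$

with $x_k\in\mathbb R^n$ and $z_k\in\mathbb R^m$. Here $x_0\sim\mathcal N(x_{0|0},P_{0|0})$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$, with $P_{0|0},Q,R>0$. The sensor also draws thresholds $\vartheta_k$ uniformly from $[0,1]$. The initial state, the noises and the thresholds are mutually independent.

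Set $\varsigma_k=1$ if $z_k$ is sent and $\varsigma_k=0$ if not. The estimator knows $\mathcal I_{1:k}=\{(\varsigma_i,\varsigma_iz_i):1\le i\le k\}$, with $\mathcal I_{1:0}=\emptyset$. The mean and covariance of $x_k$ given $\mathcal I_{1:j}$ are denoted by $x_{k|j}$ and $P_{k|j}$, so $x_{k|k}$ is the MMSE estimate.

### C. Posterior-Based SET Mechanism

Define the two posteriors

$$
x_k^1\triangleq x_k\mid\{\varsigma_k=1,z_k,\mathcal I_{1:k-1}\},\qquad
x_k^0\triangleq x_k\mid\{\varsigma_k=0,\mathcal I_{1:k-1}\}.
$$

The mechanism of [1] is the requirement

$$
\varsigma_k=0\iff \vartheta_k\le\exp\{-\tfrac12 d(x_k^0,x_k^1)\}. \tag{3}
$$

The conventions implicit in [1] are as follows. A *schedule* makes each $\varsigma_k$ a measurable function of $(\mathcal I_{1:k-1},z_k,\vartheta_k)$, with $\Pr(\varsigma_k=0\mid\mathcal I_{1:k-1})>0$. Any rule of the form (3) with finite $d$ has both properties. At values of $z_k$ that are never sent, $x_k^1$ means $x_k\mid\{z_k,\mathcal I_{1:k-1}\}$, in agreement with [1, (19)].

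Two problems are addressed:

- Find all schedules satisfying (3), together with their posteriors.
- Compute the transmission probability and bound the error covariance.

## III. Main Results

### A. MMSE Estimator Design

Write $\varepsilon_k\triangleq z_k-Cx_{k|k-1}$ for the innovation, and put

$$
\begin{aligned}
&\Sigma_k\triangleq CP_{k|k-1}C^T+R,\qquad K_k\triangleq P_{k|k-1}C^T\Sigma_k^{-1},\qquad \Omega_k\triangleq(\Sigma_k^{-1}+K_k^T\Gamma K_k)^{-1},\\
&P_{k|k}^1\triangleq(I-K_kC)P_{k|k-1},\qquad P_{k|k}^0\triangleq P_{k|k}^1+K_k\Omega_kK_k^T .
\end{aligned}
$$

**Theorem 1:** Consider the system (2), and let $d$ have the form (1). Exactly one schedule satisfies (3), namely

$$
\varsigma_k=0\iff\vartheta_k\le\exp\{-\tfrac12(\|K_k\varepsilon_k\|_\Gamma^2+\varrho_k)\}, \tag{4}
$$

where $\varrho_k\triangleq r\big(\mathcal N(0,P_{k|k}^0),\mathcal N(0,P_{k|k}^1)\big)$. Under this schedule, $p(x_k\mid\mathcal I_{1:k})$ is Gaussian and

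$$
x_{k|k-1}=Ax_{k-1|k-1},\qquad P_{k|k-1}=AP_{k-1|k-1}A^T+Q, \tag{5}
$$

$$
x_{k|k}=x_{k|k-1}+\varsigma_kK_k\varepsilon_k,\qquad P_{k|k}=P_{k|k}^1+(1-\varsigma_k)K_k\Omega_kK_k^T. \tag{6}
$$

For $d=\mathcal D_\Gamma^2$, equations (5) and (6) are (13)–(17) of [1, Theorem 1], and (4) is [1, (31)].

**Proof:** Use induction on $k$, starting from the Gaussian $x_0$, and condition on $\mathcal I_{1:k-1}$ throughout. The triple $(w_{k-1},v_k,\vartheta_k)$ is independent of $(x_{k-1},\mathcal I_{1:k-1})$. In particular, $x_k$ is Gaussian with the moments (5).

*Step 1: any schedule.* Define $e_k$ by

$$
x_k=x_{k|k-1}+K_k\varepsilon_k+e_k. \tag{7}
$$

The pair $(e_k,\varepsilon_k)$ is centered and jointly Gaussian, with cross-covariance $P_{k|k-1}C^T-K_k\Sigma_k=0$. Hence $e_k\sim\mathcal N(0,P_{k|k}^1)$, $\varepsilon_k\sim\mathcal N(0,\Sigma_k)$ and $\vartheta_k$ are independent. Since $\varsigma_k$ is a function of $(\varepsilon_k,\vartheta_k)$, the residual $e_k$ is independent of $(\varepsilon_k,\varsigma_k)$.

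Let $\mu\triangleq\mathbb E[\varepsilon_k\mid\varsigma_k=0]$. By (7), $x_k^0$ has mean $x_{k|k-1}+K_k\mu$, and

$$
x_k^1\sim\mathcal N(x_{k|k-1}+K_k\varepsilon_k,\;P_{k|k}^1). \tag{8}
$$

The centered laws of $x_k^0$ and $x_k^1$ do not depend on the value of $\varepsilon_k$. So the term $r$ in (1) is a constant $c\ge0$, and

$$
d(x_k^0,x_k^1)=\|K_k(\varepsilon_k-\mu)\|_\Gamma^2+c. \tag{9}
$$

*Step 2: a schedule satisfying (3).* By (3), (9) and Bayes rule,

$$
p(\varepsilon_k\mid\varsigma_k=0)\propto\exp\Big\{-\tfrac12\|\varepsilon_k\|_{\Sigma_k^{-1}}^2-\tfrac12\|K_k(\varepsilon_k-\mu)\|_\Gamma^2\Big\}.
$$

The exponent is quadratic with Hessian $-\Omega_k^{-1}<0$, so this density is Gaussian with covariance $\Omega_k$. Its mean is $\mu$ by definition. A Gaussian density peaks at its mean, so the gradient of the exponent vanishes at $\varepsilon_k=\mu$. That gradient is $-\Sigma_k^{-1}\mu$, and therefore $\mu=0$. Together with (7) and the independence of $e_k$, this gives

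$$
\varepsilon_k\mid\{\varsigma_k=0\}\sim\mathcal N(0,\Omega_k),\qquad x_k^0\sim\mathcal N(x_{k|k-1},P_{k|k}^0). \tag{10}
$$

Equations (8) and (10) prove Gaussianity and (6). They also give $c=\varrho_k$, so the schedule is (4).

*Step 3: existence.* Under the schedule (4), Bayes rule gives $p(\varepsilon_k\mid\varsigma_k=0)\propto\exp\{-\tfrac12\|\varepsilon_k\|_{\Omega_k^{-1}}^2\}$, so (10) holds again. Thus $\mu=0$ and $c=\varrho_k$ in (9), and (4) satisfies (3). $\square$

**Remark 1:** The derivation in [1] reaches the equation $(V_k-U_k)(x_{k|k}^0-x_{k|k-1})=0$ for the mean $x_{k|k}^0$ of $x_k^0$, with auxiliary matrices $U_k$ and $V_k$ [1, (28)]. It then cancels $V_k-U_k$ without checking invertibility. Step 2 cancels only $\Sigma_k^{-1}$. It also never inverts the trigger weight $K_k^T\Gamma K_k$, which is singular when $C$ lacks full row rank. The filter of [3, Theorem 2], by contrast, requires a positive definite weight and a known center.

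**Remark 2:** In [1], $\mathcal W_\Gamma$ is replaced by $\mathcal D_\Gamma$ before the derivation, and the two are seen afterwards to agree on the resulting Gaussian posteriors. That leaves open whether the mechanism with $\mathcal W_\Gamma^2$ has other, non-Gaussian solutions. Theorem 1 shows that it has none.

### B. Performance Analysis

For $W>0$ and $X\ge0$, define

$$
G_W(X)\triangleq AXA^T+W-AXC^T(CXC^T+R)^{-1}CXA^T .
$$

Two standard facts are used ([9]; see also [3, Proposition 1]). The map $G_W$ is nondecreasing. If $(C,A)$ is detectable, its iterates $G_W^k(X)$ converge, for every $X>0$, to its unique positive definite fixed point.

**Theorem 2:** Under the assumptions of Theorem 1, the following hold.

1) The transmission probability $f_k\triangleq\Pr(\varsigma_k=1\mid\mathcal I_{1:k-1})$ is

$$
f_k=1-\frac{\exp\{-\varrho_k/2\}}{\sqrt{\mathrm{Det}(I+\Sigma_kK_k^T\Gamma K_k)}}. \tag{11}
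$$

2) With $\bar Q\triangleq Q+A\Gamma^{-1}A^T$, for all $k\ge1$,

$$
G_Q^{k-1}(P_{1|0})\le P_{k|k-1}\le G_{\bar Q}^{k-1}(P_{1|0}). \tag{12}
$$

If $(C,A)$ is detectable, both bounds converge, so $P_{k|k-1}$ is bounded uniformly over time and sample paths.

**Proof:** 1) By (4) and (10), Bayes rule evaluated at $\varepsilon_k=0$ reads

$$
(1-f_k)\,\phi(0;0,\Omega_k)=\exp\{-\varrho_k/2\}\,\phi(0;0,\Sigma_k).
$$

This is (11), since $\Sigma_k\Omega_k^{-1}=I+\Sigma_kK_k^T\Gamma K_k$.

2) Let $B=SK_k\Omega_k^{1/2}$. From $K_k^T\Gamma K_k\le\Omega_k^{-1}$ one gets $B^TB\le I$. Hence $BB^T\le I$, that is, $K_k\Omega_kK_k^T\le\Gamma^{-1}$. Now (5) and (6) give

$$
G_Q(P_{k|k-1})\le P_{k+1|k}\le G_{\bar Q}(P_{k|k-1}).
$$

Monotonicity and induction yield (12), and convergence follows from the second standard fact. $\square$

## IV. A Scalar Example

Take $A=C=\Gamma=1$, $R=1/2$, $Q=8/5$ and $P_{0|0}=2/5$. Then $P_{1|0}=2$, $K_1=4/5$ and $\Omega_1=25/26$. On the event $\varsigma_1=0$, which has positive probability, Theorem 1 gives

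$$
P_{2|1}=\frac25+\frac8{13}+\frac85=\frac{34}{13}.
$$

This lies in the interval $[2,3]$ given by (12).

The example also explains why the upper bound of [1, Theorem 2] was replaced. In the notation of [1, (32), (35)], one has $\underline P_k=2$, $\delta_k=2$ and $\Theta_k^{-1}=3/2$ for all $k$. The bound [1, (36)] is then

$$
\bar P_2=2+\frac85-\frac{4}{2+\frac12+\frac32}=\frac{13}{5}<\frac{34}{13}.
$$

So that bound fails with the constants printed in the arXiv version. Its qualitative conclusion, boundedness for detectable systems, holds by Theorem 2.

## V. Conclusion

For a linear Gaussian system, the posterior-based trigger sees the state only through the innovation, and it is centered at the mean of the innovation under silence. That mean is also the mode, which forces it to be zero. The estimator of [1] follows, together with existence and uniqueness of the schedule for every divergence of the form (1).
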